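# Repeated Variable Elimination for Solving Finite-Domain Constraint Networks: A Trichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Directional path-consistency eliminates each variable of a constraint network once. Kong, Li and Sioutis showed that one such sweep decides every majority-closed network. This paper asks how many sweeps other languages need when an eliminated variable is kept and eliminated again later. We answer this for worst-case variable orderings and for all complete binary languages over a finite set that contain the singletons.

There are three possibilities. If the language can simulate neither linear equations nor Horn clauses, a constant number of sweeps suffices, whatever the size of the network. If it can simulate Horn clauses but not linear equations, Θ(n) sweeps are needed for n variables. Otherwise no number of sweeps suffices. The constant bound rests on a structural theorem: every inconsistent network over a language of the first kind has an unsolvable cactus of bounded branching rank. As a consequence, parallel path-consistency decides the first kind of language in O(log n) rounds and needs Ω(n) rounds for the second.

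## 1 Introduction

Path-consistency (PC) is normally enforced by revising constraints until nothing changes [19, 20]. Over a finite domain, this decides exactly the constraint languages that cannot simulate linear equations [2, 3, 18]. The algorithm DPC of Dechter and Pearl [9] does not wait for a fixed point. It visits each variable once, passes the constraints of that variable on to its neighbours, and discards it. Kong, Li and Sioutis [15] proved that a variant, DPC\*, decides all majority-closed languages under every variable ordering. They also showed that, for complete languages, its elimination step is always exact only if the language is majority-closed.

For other languages an elimination loses information, some of which could be recovered by eliminating the same variable again. This suggests a question: *how many times must each variable be eliminated?* We call a pass that eliminates every variable once, without discarding any, a *sweep*. A sweep is essentially one iteration of the outer loop of the classical algorithm PC-1 [19, 20]. Performing several sweeps also amounts to running DPC once on a network with several copies of each variable.

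We determine the order of growth of the worst-case number of sweeps for every complete binary language with singletons over a finite set. It is constant, linear in the number of variables, or infinite (Theorem 5). The constant case consists of the languages whose polymorphism algebra has no affine and no semilattice factor. Informally, these are the languages that simulate neither linear equations nor Horn clauses. The constant must depend on the domain size, which is not so for majority-closed languages.

The closest earlier results concern near-unanimity languages, a proper subclass of the constant case. Dalmau and Krokhin [8] proved that majority-closed languages have obstructions of bounded pathwidth, and Barto, Kozik and Willard [4] extended this to near-unanimity. Dalmau et al. [7, Theorem 3] showed that a bounded chain of nested domains with a suitable consistency property guarantees a solution for these languages. A constant bound on sweeps for near-unanimity languages can be derived from their theorem. From this line of work we borrow the plan of inducting on the domain size and assigning the variables with small domains first.

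Larose and Tesson [17] conjectured that obstructions of bounded pathwidth exist whenever affine and semilattice factors are absent. Our obstructions do have bounded pathwidth, but we need more, because a sweep records only binary information and follows only one walk at a time. The number of parallel rounds of propagation on unrestricted networks was studied by Berkholz [5]. We classify it as logarithmic or at least linear for each of our languages that PC decides.

Section 2 collects the results that we use, and Section 3 presents the algorithm. Section 4 relates sweeps to cacti. Section 5 proves the structural theorem, and Section 6 proves the lower bounds. Section 7 derives the classification, and Section 8 concludes.

## 2 Preliminaries

This section fixes notation and states the known results on which the proofs depend. Throughout, $A$ is a finite set and $d=|A|$.

**Definition 1.** A *binary constraint network* (BCN) $\mathcal N$ has a finite set $V$ of variables, a domain $D_x\subseteq A$ for each $x\in V$, and constraints $R_{xy}=R_{yx}^{-1}\subseteq D_x\times D_y$ on some pairs of distinct variables. These pairs are the edges of its *constraint graph*. The network is *consistent* if some assignment of domain values satisfies all constraints.

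When a value leaves a domain, the tuples that use it leave the constraints. To *pin* $x$ to $a\in D_x$ is to replace $D_x$ by $\{a\}$.

A *binary constraint language* $\Gamma$ is a set of unary and binary relations on $A$. A BCN is *over* $\Gamma$ if its domains and constraints belong to $\Gamma$. The operations that preserve all relations of $\Gamma$ are its *polymorphisms*, and they form an algebra $\mathbf A$. A relation is *invariant* if all polymorphisms preserve it. Equivalently, it is definable from $\Gamma$ by conjunction, equality and existential quantification [11].

**Standing assumption.** $\Gamma$ contains all singletons $\{a\}$, and it is *complete*, i.e., it contains all unary and binary invariant relations. In particular, $\mathbf A$ is idempotent.

**Definition 2.** A *factor* of $\Gamma$ is a quotient of a subalgebra of $\mathbf A$ with at least two elements. It is *affine* if all its operations are affine combinations in some module on its universe. It is a *semilattice factor* if its universe can be identified with $\{0,1\}$ so that every operation is a disjunction of some of its arguments.

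*Example 1.* A ternary Boolean relation becomes a binary language if we take its tuples as new values and its three projections as constraints. The relation $x+y=z \pmod 2$ then gives an affine factor. The clause $z\to x\vee y$, which is Horn after exchanging 0 and 1, gives a semilattice factor. An operation of arity at least 3 is a *near-unanimity* operation if it returns $a$ whenever at most one argument differs from $a$. A language with such a polymorphism has neither kind of factor.

Let $\mathcal V$ be the variety generated by $\mathbf A$.

**Theorem 1.**

1. [18] *If $\Gamma$ has an affine factor, there is an inconsistent BCN over $\Gamma$ on which enforcing strong PC produces no empty domain.*
2. [21, 22] *If $\Gamma$ has no affine and no semilattice factor, then $\mathcal V$ omits the types 1, 2 and 5 of tame congruence theory.*

We use part 2 only through the following two consequences.

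**(T1)** [13] There is a 4-ary term $t$ such that $\mathcal V$ satisfies
$$t(y,x,x,x)=t(x,y,x,x)=t(x,x,y,x)=t(x,x,x,y)=t(y,y,x,x).$$

**(T2)** [12, Lemmas 2.10 and 4.17] If $\mathbf C\in\mathcal V$ is finite and $\emptyset\ne B\subsetneq C$, there are $o\in B$, $z\in C\setminus B$ and a binary polynomial $f$ of $\mathbf C$ with $f(o,z)=f(z,o)=o$ and $f(z,z)=z$.

For (T2), recall that the traces along a maximal chain of congruences connect $C$. A trace of type 3 or 4 has two elements and carries both lattice operations as polynomials.

A *realization* of a walk $p=(x_0,\dots,x_m)$ in the constraint graph is a sequence $a_i\in D_{x_i}$ with $(a_{i-1},a_i)\in R_{x_{i-1}x_i}$ for all $i$. We write $p+q$ for concatenation and $-p$ for reversal. We write $S+p$ for the set of last values of realizations of $p$ that start in $S$. A BCN is *arc-consistent* if each constraint projects onto both of its domains. The next result strengthens a theorem of Kozik [16].

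**Theorem 2** (Brady [6, Section 3.15]). *Suppose $\Gamma$ has no affine factor. Let $\mathcal N$ be an arc-consistent BCN over $\Gamma$ with nonempty domains. Assume that*
$$S+p+q=S\quad\text{implies}\quad S\cap(S+p)\ne\emptyset$$
*for all variables $x$, closed walks $p,q$ at $x$, and nonempty $S\subseteq D_x$. Then $\mathcal N$ is consistent.*

## 3 The Repeated Elimination Algorithm

This section defines sweeps and proves the one property of them that our upper bounds use. The algorithm first adds the constraint $D_x\times D_y$ on every unconstrained pair.

> **Algorithm 1: Sweep**
>
> **Input:** a BCN and an ordering of its variables.
>
> For each variable $v$ in turn, *eliminate* $v$:
>
> 1. $D_v\leftarrow D_v\cap R_{xv}(D_x)$ for all $x\ne v$;
> 2. $D_x\leftarrow D_x\cap R_{vx}(D_v)$ for all $x\neq v$;
> 3. $R_{xy}\leftarrow R_{xy}\cap(R_{xv}\circ R_{vy})$ for all distinct $x,y\ne v$.
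>
> Return "Inconsistent" as soon as a domain or constraint is empty.

Lines 2 and 3 are the updates of DPC, and Line 1 is the update added in DPC\*. All three preserve the set of solutions. The results proved below hold with or without Line 1.

**Definition 3.** We write $\mathrm{sw}_\Gamma(n)$ for the least $s$ such that $s$ successive sweeps return "Inconsistent" on every inconsistent BCN over $\Gamma$ with at most $n$ variables, whatever ordering each sweep uses. If there is no such $s$, we set $\mathrm{sw}_\Gamma(n)=\infty$.

With Line 1, a sweep is at least as strong as DPC\*. Hence one sweep suffices for majority-closed $\Gamma$ [15].

*Remark 1.* Replace each variable $x$ by copies $x_0,\dots,x_s$ linked in a chain by equality constraints, and put the original constraints on the copies $x_0$. When DPC discards $x_i$, it performs Lines 2 and 3 and transfers the domain and constraints of $x_i$ to $x_{i+1}$. So one run of DPC that discards the copies layer by layer performs $s$ sweeps without Line 1.

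We let $R_{xx}$ denote the identity relation on $D_x$.

**Lemma 1.** *Suppose a sweep turns $\mathcal N$ into $\mathcal N'$. For all variables $x,y$, possibly equal, and all $(a,b)\in R'_{xy}$, every walk from $x$ to $y$ has a realization in $\mathcal N$ from $a$ to $b$.*

*Proof.* This is the Floyd–Warshall invariant. We show that during the sweep, the current relations have the stated property for all walks whose interior variables have been eliminated. This holds initially.

After eliminating $v$, each remaining $(a,b)\in R_{xy}$ has a value $c$ such that $(a,c)\in R_{xv}$, $(c,c)\in R_{vv}$ and $(c,b)\in R_{vy}$ held before this elimination. Cut the walk at its interior visits to $v$, give these visits the value $c$, and apply the invariant to each segment. ∎

## 4 Repeated Elimination and Cacti

This section introduces a measure of how much a cactus branches, and shows that a bounded number of sweeps accounts for all cacti of bounded measure.

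**Definition 4.** A *cactus over* $\mathcal N$ is a finite connected loopless multigraph in which each edge lies on at most one cycle, together with a homomorphism to the constraint graph. Two parallel edges count as a cycle. Its vertices are called *nodes*, and a node mapped to $x$ lies *over* $x$. Nodes and edges inherit domains and constraints from $\mathcal N$. A *solution* of the cactus is an assignment to its nodes that respects them.

Different nodes over one variable may receive different values. The *blocks* of a cactus are its cycles and its bridges. Its *block tree* has the nodes and the blocks as vertices, and joins each node to the blocks that contain it.

**Definition 5.** The empty forest has *rank* 0. A forest has rank at most $k+1$ if deleting one path from each component can leave a forest of rank at most $k$. A path may be a single vertex.

This is a variant of the Horton–Strahler number, which plays a similar role in the analysis of Newton iteration [10].

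**Lemma 2.**

1. *Taking subforests and contracting edges do not increase rank.*
2. *If a tree has a subtree of rank at most $k$ whose deletion leaves rank at most $l$, then it has rank at most $k+l$.*
3. *If a tree is partitioned into subtrees of rank at most $l$, and contracting them gives rank at most $k$, then it has rank at most $k(l+1)$.*

*Proof.* Part 1 follows by induction, since a path remains a path, or becomes empty, when it is contracted or restricted to a subtree.

For part 2, delete the first path of the subtree. Each remaining component contains at most one component of the rest of the subtree, so induction on $k$ applies.

For part 3, consider the parts along the first path of the contracted tree. Their union has rank at most $l+1$, because one path contains all edges between them. Now apply part 2 and induction on $k$. ∎

Our main induction ignores the branching at some variables.

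**Definition 6.** Let $Y\subseteq V$, and call the nodes over $Y$ *marked*. In a block tree, the marked nodes and the cycles through marked nodes are *heavy*. All other vertices are *light*. The *$Y$-skeleton* is obtained by contracting each connected component of light vertices, and its rank is the *$Y$-rank* of the cactus. We call $\mathcal N$ *$(Y,k)$-consistent* if every cactus over $\mathcal N$ of $Y$-rank at most $k$ has a solution.

For example, a tree in which only leaves are marked has $Y$-rank at most 2. The $V$-skeleton is the whole block tree.

**Proposition 1.** *If $4k$ sweeps, $k\geq1$, do not return "Inconsistent" on $\mathcal N$, then $\mathcal N$ is $(V,k)$-consistent.*

*Proof.* Let $\mathcal N^t$ be the network after $t$ sweeps. A *necklace* is the union of the blocks along a path of a block tree that starts at a node $u_0$. It has joints $u_0,\dots,u_m$ such that its $i$-th block consists of one or two paths from $u_{i-1}$ to $u_i$. Let $u_i$ lie over $x_i$.

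Every value of $x_0$ in $\mathcal N^{t+2}$ extends to a solution of the necklace over $\mathcal N^t$. To see this, apply Lemma 1 to the walk $x_0,\dots,x_m$ followed by its reversal, omitting immediate repetitions. This gives values for the joints such that consecutive values are related in $\mathcal N^{t+1}$. A second application of Lemma 1 fills in each block.

We now prove the following by induction on $k\ge0$. If the block tree without a node $u$ has rank at most $k$, then every value of $u$ in $\mathcal N^{4k}$ extends to a solution. For $k=0$ the cactus is a single node.

For $k>0$, treat each component of the block tree without $u$ separately, and let $\Pi$ be the path deleted from it. The blocks on $\Pi$ and on the way from $u$ to $\Pi$ form at most two necklaces. The first starts at $u$, and the second starts at a node of the first. Solve the first over $\mathcal N^{4k-2}$ and the second over $\mathcal N^{4k-4}$. What remains are cacti hanging from single nodes of these necklaces. Without those nodes their block trees have rank at most $k-1$, so the induction hypothesis applies. ∎

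A cactus with a root node is *$Y$-admissible* if, on each heavy cycle, the node nearest to the root is marked.

**Proposition 2.** *Suppose $\Gamma$ has no affine factor and $\mathcal N$ is over $\Gamma$. If every $Y$-admissible cactus over $\mathcal N$ has a solution, then $\mathcal N$ is consistent.*

*Proof.* Let $E_x$ consist of the values that extend to a solution of every admissible cactus with root over $x$. Gluing finitely many such cacti at their roots gives an admissible cactus $T_x$ whose set of possible root values is exactly $E_x$. Hence $E_x$ is nonempty and invariant. Restrict all domains to these sets.

Take an edge of the constraint graph and attach $T_z$ at each end $z$. The result is admissible with either end as root, so the restricted network is arc-consistent. Next, let $p$ be a closed walk at $x$ such that $x\in Y$ or $p$ avoids $Y$. View $p$ as a cycle and attach $T_z$ at each node over $z$. The result is admissible, so $a\in\{a\}+p$ in the restricted network for every $a\in E_x$.

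We verify the condition of Theorem 2. Let $S+p+q=S\neq\emptyset$. If $p$ avoids $Y$, then $S\subseteq S+p$. Otherwise write $p=p_1+p_2$, where $p_1$ ends in $Y$, and choose $c\in S+p_1$. The closed walk $p_2+q-p_2$ starts in $Y$, so it has a realization from $c$ to $c$. Thus $\{c\}+p_2+q$ meets $\{c\}+p_2$. The first set lies in $S$ and the second in $S+p$. ∎

## 5 Languages without Affine and Semilattice Factors

In this section $\Gamma$ has no affine and no semilattice factor. We show that inconsistency is always witnessed by a cactus of bounded rank.

### 5.1 Gates

We begin with a closure property. It is a branching analogue of the existence of directed Jónsson terms [14]. A set $B$ is *closed under* a ternary relation $R$ if $(c,c_1,c_2)\in R$ and $c_1,c_2\in B$ imply $c\in B$.

**Lemma 3.** *Let $\mathbf C\in\mathcal V$ be finite, let $R$ be a subuniverse of $\mathbf C^3$, and let $B$ be a subuniverse of $\mathbf C$ closed under $R$. If $b\in B$ and $(b,b,b),(a,a,b),(a,b,a)\in R$, then $a\in B$.*

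*Proof.* Take a counterexample with $|C|$ least. We first derive two properties of every counterexample on $\mathbf C$.

By minimality, $a$ and $b$ generate $\mathbf C$. Applying binary terms to $(b,b,b)$ and each of the other two triples gives
$$(c,c,b),\ (c,b,c)\in R\qquad\text{for all }c\in C.\tag{1}$$
So any $c\notin B$ can replace $a$, and therefore generates $\mathbf C$ together with $b$.

For $I\subseteq\{1,2,3,4\}$, let $a_I$ be the value of the term in (T1) with $a$ in the positions $I$ and $b$ elsewhere. For disjoint $I,I'$ we have $(a_{I\cup I'},a_I,a_{I'})\in R$. All $a_{\{i\}}$ and $a_{\{1,2\}}$ equal one element $c$, so $(c,c,c)\in R$. If $c\in B$, closure gives $a=a_{\{1,2,3,4\}}\in B$. Hence $c\notin B$, and since $b$ and $c$ generate $\mathbf C$,
$$(c',c',c')\in R\qquad\text{for all }c'\in C.\tag{2}$$

Now take $o\in B$, $z\notin B$ and $f$ from (T2). We construct a counterexample with $o$ in place of $b$.

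Fix $c\notin B$. The third entries of the triples of $R$ that start with $c$ form a subuniverse. By (1) it contains $b$ and $c$, so it is $C$. The same holds for the second entries. We can therefore choose $\lambda(c)$ and $\rho(c)$ with
$$(c,\lambda(c),o),\ (c,o,\rho(c))\in R.$$
By closure, both lie outside $B$.

Choose $a'$ in a sink strongly connected component of the digraph on $C\setminus B$ with arcs $c\to\lambda(c)$ and $c\to\rho(c)$. There are words $w_1,w_2$ over $\{\lambda,\rho\}$, starting with $\lambda$ and $\rho$ respectively, that lead from $a'$ back to $a'$. Take a finite full binary tree that has leaves with the addresses $w_1$ and $w_2$. Impose $R$ on each inner vertex and its two children, and pin all other leaves to $o$. Let $R'$ be the resulting relation on the root, $w_1$ and $w_2$.

The set $B$ is closed under $R'$, and $(o,o,o)\in R'$ by (2). Label the branch $w_1$ with the successive images of $a'$ and all other vertices with $o$. This shows $(a',a',o)\in R'$, and similarly $(a',o,a')\in R'$.

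Thus $R',B,o,a'$ form a counterexample on $\mathbf C$. By (1), $R'$ contains $(z,z,o)$ and $(z,o,z)$. By (2), it is preserved by polynomials. Applying $f$ gives $(z,o,o)\in R'$, so $z\in B$, a contradiction. ∎

**Definition 7.** A *point* is a pair $(D,b)$ with $D\subseteq A$ invariant and $b\in D$. We call $b$ its *base value*. A *gate* with output $(D,b)$ and inputs $(D_1,b_1),\dots,(D_m,b_m)$, $m\ge0$, is an invariant relation $R\subseteq D\times D_1\times\dots\times D_m$ such that:

- (G1) $(b,b_1,\dots,b_m)\in R$;
- (G2) every $a\in D$ is the output of some tuple;
- (G3) for every $a\in D$ and every $i$, some tuple has output $a$ and $i$-th input $b_i$.

Put $Z_0(D,b)=\{b\}$. Let $Z_{k+1}(D,b)$ consist of those $a\in D$ for which every gate with output $(D,b)$ has a tuple $(a,a_1,\dots,a_m)$ with $a_i\in Z_k(D_i,b_i)$ for all $i$.

Pinning one input of a gate to its base value does not restrict the output. The next result says that after boundedly many layers of gates, pinning all inputs does not restrict it either. The bound does not depend on the arities of the gates.

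**Proposition 3.** *The sets $Z_k(D,b)$ increase with $k$, and $Z_h(D,b)=D$ for $h=d^2\,2^d$.*

*Proof.* The sets increase by (G1) and induction. There are at most $h$ triples $(D,b,a)$, so $Z_h=Z_{h+1}$. Call this limit $Z$.

Call an invariant relation with an output point and input points *tight* if it satisfies (G1) and its output lies in $Z$ whenever all its inputs do. Every point $p=(D,b)$ is the output of a tight gate $R_p$. Indeed, for each $a\in D\setminus Z(p)$ take a gate that excludes $a$, and conjoin these gates so that they share only the output. If there is no such $a$, take $D$ with no inputs.

Call a family $(R_p)$ of tight relations, one for each point, *$m$-colourable* if its inputs can be coloured with $1,\dots,m$ so that the following holds. For each $p=(D,b)$, each $a\in D$ and each colour, some tuple of $R_p$ has output $a$ and base values at all inputs of that colour. A family of gates is $m$-colourable for large $m$. Choose a family with $m\ge1$ least. If $m=1$, tightness gives $Z(D,b)=D$, as required. So suppose $m\ge2$.

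Let $R_p^0$ be the equality relation on $D$, with one input $p$ of colour 1. Obtain $R_p^{k+1}$ from $R_p$ by attaching, at each input $q$ of colour 1 or 2, a fresh copy of $R^k_q$ by its output, and quantifying that input away. These relations are tight and use only the colours $1,3,\dots,m$. By induction, the colouring condition holds for the colours $3,\dots,m$. We show that it holds for colour 1 when $k$ is large, which contradicts the choice of $m$.

Let $W_k(p)$ be the set of outputs of $R_p^k$ when its inputs of colour 1 have their base values. Then $W_0(p)=\{b\}$. Also, $a\in W_{k+1}(p)$ iff $R_p$ has a tuple with output $a$ whose inputs of colours 1 and 2 lie in $W_k$. These invariant sets increase to a limit $W$.

Let $\mathbf F$ be the free algebra of $\mathcal V$ on $x,y$, which is finite. Put
$$B=\{u\in F: u(b,a)\in W(D,b)\text{ for all points }(D,b)\text{ and all }a\in D\}.$$
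This is a subuniverse containing $x$. Let $R$ be generated by $(x,x,x)$, $(y,x,y)$ and $(y,y,x)$. Its elements are the triples $(g(x,y,y),\,g(x,x,y),\,g(x,y,x))$ for ternary terms $g$.

We check that $B$ is closed under $R$. Suppose $g(x,x,y),g(x,y,x)\in B$, and let $p=(D,b)$ and $a\in D$. Let $\beta\in R_p$ be the tuple of base values. For $i=1,2$, let $\tau_i\in R_p$ have output $a$ and base values at colour $i$. The tuple $g(\beta,\tau_1,\tau_2)$ has output $g(b,a,a)$. Its inputs of colour 1 have the form $g(b_j,b_j,c)$, and those of colour 2 have the form $g(b_j,c,b_j)$. They all lie in $W$, so $g(b,a,a)\in W(p)$.

Lemma 3 now gives $y\in B$. This means that $W(D,b)=D$ for every point. ∎

### 5.2 Cacti of Bounded Rank

**Theorem 3.** *Suppose $\Gamma$ has no affine and no semilattice factor. There are numbers $r_0,\dots,r_d\le 2^{2^{O(d^2)}}$ with the following property. If $\mathcal N$ is over $\Gamma$, all variables of $Y\subseteq V$ have at most $e$ values, and $\mathcal N$ is $(Y,r_e)$-consistent, then $\mathcal N$ is consistent.*

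*Proof.* We use induction on $e$. Put $r_0=1$. For $e=0$, the one-node cacti show that $Y=\emptyset$. Every cactus then has $Y$-rank 1, and Proposition 2 applies. Now let $e\ge1$ and write $r=r_{e-1}$.

**Step 1: pinning small domains.** *Let $w\ge1$, let $\mathcal N'$ be a $(Y,r(w+1))$-consistent BCN over $\Gamma$, and suppose all variables of $X\subseteq Y$ have fewer than $e$ values. Then $X$ can be pinned so that the result is $(Y,w)$-consistent.*

Suppose not. For each assignment $\beta$ to $X$, choose a cactus $G_\beta$ over $\mathcal N'$ of $Y$-rank at most $w$ that has no solution once $X$ is pinned by $\beta$. Form a BCN $\mathcal M$ from $X$ and the disjoint union of the $G_\beta$ by identifying all nodes over each $x\in X$ with $x$. Then $\mathcal M$ is inconsistent. By induction, some cactus $P$ over $\mathcal M$ of $X$-rank at most $r$ has no solution.

Consider a component $K$ of light vertices of $P$ with respect to $X$. If $K$ contains no node, it is a bridge between two nodes over $X$, and we leave it alone. Otherwise let $P_K$ be the subcactus formed by the nodes and blocks of $K$, including the marked ends of its bridges. The unmarked nodes of $P_K$ are connected without using marked nodes, so they are mapped into a single $G_\beta$. Each marked node is a leaf of $P_K$, and its edge comes from an edge of this $G_\beta$. Hence there is a homomorphism $\psi_K:P_K\to G_\beta$ that preserves the underlying variables of $\mathcal N'$.

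Replace each such $P_K$ by a fresh copy of its $G_\beta$, attaching at $\psi_K(u)$ whatever was attached at $u$. The copies and the remaining parts of $P$ are glued at single nodes along the $X$-skeleton of $P$, which is a tree. So the result is a cactus $P'$ over $\mathcal N'$. Since $P$ maps homomorphically to $P'$, the cactus $P'$ has no solution.

Vertices that are heavy for $X$ are heavy for $Y$. Therefore the $Y$-skeleton of $P'$ arises from the $X$-skeleton of $P$ by substituting the $Y$-skeleton of $G_\beta$ for each replaced $K$, and contracting the edges at which nodes are identified. By Lemma 2, $P'$ has $Y$-rank at most $r(w+1)$. This contradiction completes Step 1.

**Step 2: levels.** Let $J=2h+1$ and define
$$w_J=4,\qquad w_j=r(w_{j+1}+1)+4,\qquad r_e=w_0.$$
Then $r_e\le4(3r)^J$, which gives the stated bound. We construct sets $\emptyset=X_0\subseteq\dots\subseteq X_J\subseteq Y$ and values $b_y$ for $y\in X_J$. The network $\mathcal N_j$, obtained from $\mathcal N$ by pinning each $y\in X_j$ to $b_y$, will be $(Y,w_j)$-consistent.

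Given $\mathcal N_j$ and $y\in Y$, let $D'_y$ consist of the values that extend to a solution from every node over $y$, in every cactus over $\mathcal N_j$ of $Y$-rank at most 4. These sets are invariant. Let $\mathcal N'$ be $\mathcal N_j$ restricted to them.

The network $\mathcal N'$ is $(Y,w_j-4)$-consistent. Indeed, the restriction at a marked node can be enforced by attaching finitely many cacti of $Y$-rank at most 4. By Lemma 2, doing this at all marked nodes adds at most 4 to the $Y$-rank. In particular, no $D'_y$ is empty.

Put $X_{j+1}=\{y\in Y:|D'_y|<e\}$. It contains $X_j$, because $X_j$ is empty if $e=1$. The variables of $Y\setminus X_{j+1}$ still have their original domains. Pinning $X_{j+1}$ in $\mathcal N'$ by Step 1 gives $\mathcal N_{j+1}$.

The *level* of $y\in Y$ is the least $j$ with $y\in X_j$, or $J+1$ if there is none. A marked node $u$ inherits the level of its variable, its original domain $D_u$ and, if defined, its value $b_u$. Every cactus of $Y$-rank at most 4 has two properties:

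- (P1) It has a solution over $\mathcal N_J$.
- (P2) If $0\le i<J$ and $u$ has level at least $i+2$, every value in $D_u$ extends to a solution over $\mathcal N_i$.

**Step 3: admissible cacti.** By Proposition 2, it suffices to solve an arbitrary $Y$-admissible cactus $T$ over $\mathcal N$. For a marked node $u$, let $T_u$ be the subcactus hanging from $u$. Let $B(u)$ be the set of values of $u$ in solutions of $T_u$. The *piece* of $u$ is $T_u$ with everything that hangs from its other marked nodes removed.

By admissibility, every heavy cycle of this piece passes through $u$. In the skeleton of the piece, a path from $u$ therefore meets at most one heavy cycle, one light vertex and one further marked node. A *chain* is the union of the pieces of $u_0,\dots,u_k$, where each $u_{i+1}$ is another marked node of the piece of $u_i$. Deleting the path through $u_0,\dots,u_k$ from its skeleton leaves trees with at most three levels. Hence pieces and chains have $Y$-rank at most 4.

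We prove the following for each marked node $u$ of level $j$, working up from the bottom of $T$:
$$B(u)\supseteq Z_{\lfloor (j-1)/2\rfloor}(D_u,b_u)\ \text{ if } j\le J,\qquad B(u)=D_u\ \text{ if } j=J+1.\tag{3}$$
By Proposition 3, statement (3) gives $b_u\in B(u)$ when $j\le J$, and $B(u)=D_u$ when $j\ge J$.

*Case $j\le2$.* Solve the piece of $u$ by (P1). Its marked nodes of level at most $J$ receive their values $b$. By (3) for the lower nodes, this solution extends to $T_u$. So $b_u\in B(u)$.

*Case $j=J+1$.* By (P2), every value in $D_u$ extends to the piece over $\mathcal N_{J-1}$. The marked nodes of level below $J$ receive their values $b$, and those of level at least $J$ accept any value. So this solution extends to $T_u$.

*Case $3\le j\le J$.* Start with the piece of $u$, and keep adding the piece of every marked node reached whose level lies in $[j-1,J]$. Call the result $Q$. The marked nodes at which this process stops form the *frontier*. They have level at most $j-2$, or level $J+1$.

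Let $u_1,\dots,u_m$ be the frontier nodes of level exactly $j-2$. Let $R$ be the projection to $(u,u_1,\dots,u_m)$ of the set of solutions of $Q$ over $\mathcal N_{j-3}$. We show that $R$ is a gate with output $(D_u,b_u)$ and inputs $(D_{u_i},b_{u_i})$.

For (G1), solve each piece of $Q$ over $\mathcal N_J$ by (P1). These solutions agree, because the nodes shared by pieces are pinned in $\mathcal N_J$. The nodes $u,u_1,\dots,u_m$ are pinned too.

For (G2), the top node of each piece of $Q$ has level at least $j-1$. By (P2), any value of $u$ extends over $\mathcal N_{j-3}$ from the top down, one piece at a time.

For (G3), take the chain of pieces from $u$ to the piece in which $u_i$ is reached. By (P2), any value of $u$ extends to this chain over $\mathcal N_{j-2}$, where $u_i$ is pinned. This is also a solution over $\mathcal N_{j-3}$. Extend it to the other pieces as for (G2).

Put $k=\lfloor(j-1)/2\rfloor$. By Definition 7, each $a\in Z_k(D_u,b_u)$ extends to a solution of $Q$ over $\mathcal N_{j-3}$ in which every $u_i$ has a value in $Z_{k-1}(D_{u_i},b_{u_i})$. The other frontier nodes have their values $b$ or have level $J+1$. By (3) for the frontier nodes, this solution extends to $T_u$. This proves (3).

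If the root of $T$ is marked, (3) gives a solution of $T$. Otherwise, the part of $T$ down to the first marked nodes has no heavy cycle, and so has $Y$-rank at most 2. Solve it by (P1) and extend by (3). ∎

## 6 Languages That Need Many Sweeps

This section proves the lower bounds. As in pebbling arguments for Horn clauses [1], we maintain a single unrefuted path that can be steered around any three variables.

**Theorem 4.** *If $\Gamma$ has a semilattice factor, then $\mathrm{sw}_\Gamma(n)=\Omega(n)$, even if all sweeps must use one common ordering.*

*Proof.* Let $U_0,U_1$ be the two classes of the factor, and let $U=U_0\cup U_1$. These sets are invariant, and so is
$$H=\{(z,x,y)\in U^3:\ z\in U_1\text{ implies }x\in U_1\text{ or }y\in U_1\}.$$
Hence $H$ is defined by a gadget over $\Gamma$ with three distinct terminals. Using equality constraints, we may assume that no constraint joins two terminals.

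Take cells $(i,l)$ with *column* $i\in\mathbb Z_{10}$ and *layer* $0\le l\le L$. Each cell has a variable $x_{i,l}$. Its domain is $U_0$ in layer 0, $U_1$ in the cell $(0,L)$, and $U$ elsewhere. For $l\ge1$, add a gadget for $H(x_{i,l},x_{i,l-1},x_{i+1,l-1})$, whose inner variables also belong to the cell $(i,l)$. This network is inconsistent. Each layer has at most $c$ variables, where $c$ depends only on $\Gamma$.

A *route* starts at $(0,L)$ and moves down one layer at a time, keeping its column or increasing it by 1. For $t\ge1$, an *$(i,t)$-assignment* gives all variables domain values so that:

- the cells with $x_{j,l}\in U_1$ form a route ending at $(i,t)$;
- every gadget other than that of $(i,t)$ is satisfied.

Every route ending at $(i,t)$ has such an assignment. When the route is changed, the variables of a cell $(j,l)$ other than the old end can keep their values, provided none of the three cells $(j,l)$, $(j,l-1)$, $(j+1,l-1)$ enters or leaves the route.

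Let $K=50$. A variable *guards* $(i,t)$ if its column is $i-1$, $i$ or $i+1$ and its layer is within $K$ of $t$. For $1\le t\le L-K$, define a network $\mathcal M_t$ as follows. It allows a pair of values for variables $x,y$ if the pair occurs in an $(i,t)$-assignment such that neither variable guards $(i,t)$. The case $x=y$ defines the domains.

All domains and constraints of $\mathcal M_t$ are nonempty. They are contained in the original ones, since every variable in the gadget of $(i,t)$ guards $(i,t)$.

*Claim 1. Let $t\le L-2K$. Every pair of $\mathcal M_{t+K}$ on $x,y$ extends to any variable $v$ so that all three pairs belong to $\mathcal M_t$.*

Let the pair come from a route ending at $(i,t+K)$. Choose a column $i'$ that is neither equal nor adjacent to the columns of $x$, $y$ and $v$. The values of $x$ and $y$ depend on cells in at most four layers. So some band of ten consecutive layers in $[t,t+K-1]$ avoids these layers. Prolong the route down column $i$, cross to column $i'$ inside the band, and continue to $(i',t)$. Since $x$ and $y$ do not guard $(i,t+K)$, they can keep their values. None of $x,y,v$ guards $(i',t)$, which proves the claim.

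*Claim 2. Suppose the current network contains $\mathcal M_t$, where $t\le L-3K$. After eliminating $v$, it contains $\mathcal M_{t+2K}$. If the layer of $v$ is not within $K$ of $t$, it still contains $\mathcal M_t$.*

By Claim 1, Line 1 retains $\mathcal M_{t+K}$, and Lines 2 and 3 then retain $\mathcal M_{t+2K}$.

Now suppose the layer of $v$ is not within $K$ of $t$, so that $v$ guards no cell of layer $t$. Given an $(i,t)$-assignment and a variable $x$, we can change the last ten steps of the route so that it ends at a cell not guarded by $x$. The variable $v$ keeps its value, so Line 1 retains $\mathcal M_t$. For Lines 2 and 3, an assignment that witnesses a pair of $\mathcal M_t$ also supplies its support at $v$. This proves the claim.

Let every sweep eliminate the variables in order of decreasing layer. Start with $t=1$, and add $2K$ to $t$ whenever the layer of the eliminated variable is within $K$ of $t$. Suppose this first happens in a sweep when $t=t_0$. Layers decrease during the sweep and $t$ never decreases. So every such elimination in this sweep has its layer in $[t_0-K,t_0+K]$.

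A sweep therefore increases $t$ by at most $2K(2K+1)c$. By Claim 2, $\Omega(L/c)$ sweeps leave all domains and constraints nonempty. The network has at most $c(L+1)$ variables, and the theorem follows. ∎

The same construction shows that no absolute constant works for all languages of Section 5.

**Proposition 4.** *For every $L$ there is a language $\Gamma$ on at most $9(L+1)$ values, with a near-unanimity polymorphism, such that $\mathrm{sw}_\Gamma(n)=\Omega(L)$ for $n\ge20(L+1)$.*

*Proof.* In the network above, give each layer its own copy of $\{0,1\}$. Let each gadget have one inner variable, joined to the terminals by projections. It ranges over that layer's own copy of the seven triples satisfying $z\to x\vee y$. The preceding proof applies with $c=20$.

Define an operation of arity $2^{L+1}+1$. On the Boolean values of layer $l$, it returns 1 iff at least $2^{l+1}$ arguments are 1. If $2^{l+1}$ triples have $z=1$, then at least $2^l$ have $x=1$ or at least $2^l$ have $y=1$. So the operation acts coordinatewise on the triples of each layer. Extend it to mixed arguments in any way that respects near-unanimity. Let $\Gamma$ consist of all unary and binary relations that it preserves. ∎

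## 7 The Number of Sweeps

This section combines the upper and lower bounds.

**Theorem 5.** *Let $\Gamma$ be a complete binary constraint language over a set of $d$ values, containing all singletons.*

1. *If $\Gamma$ has no affine and no semilattice factor, then $\mathrm{sw}_\Gamma(n)\le2^{2^{O(d^2)}}$ for all $n$.*
2. *If $\Gamma$ has a semilattice factor but no affine factor, then $\mathrm{sw}_\Gamma(n)=\Theta(n)$.*
3. *If $\Gamma$ has an affine factor, then $\mathrm{sw}_\Gamma(n)=\infty$ for all large $n$.*

*Proof.* For part 1, a network that survives $4r_d$ sweeps is $(V,r_d)$-consistent by Proposition 1. It is therefore consistent by Theorem 3.

For part 2, the lower bound is Theorem 4. Suppose a sweep ends without returning "Inconsistent" and changes no domain. By Lemma 1, its input satisfies $a\in\{a\}+p$ for every closed walk $p$ and every value $a$ of its first variable. That network is consistent by Theorem 2. Hence $nd$ sweeps refute every inconsistent network.

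Part 3 follows from Theorem 1, since a sweep removes nothing that strong PC retains. ∎

A *parallel round* of PC performs $R_{xy}\leftarrow R_{xy}\cap\bigcap_v(R_{xv}\circ R_{vy})$ simultaneously for all $x,y$, including $x=y$.

**Corollary 1.** *In case 1 of Theorem 5, $O(\log n)$ parallel rounds refute every inconsistent BCN over $\Gamma$ with $n$ variables. In case 2, $\Omega(n)$ rounds are needed in the worst case. The constants depend on $\Gamma$.*

*Proof.* A sweep removes everything that a parallel round removes, which gives the lower bound.

For the upper bound, a walk of length greater than $n2^{d^2}$ has two prefixes with the same last variable and the same composed relation. It can therefore be shortened without changing its relation. After $k$ rounds, the conclusion of Lemma 1 holds for walks of length at most $2^k$. So it holds for all walks after $\lceil\log_2n\rceil+d^2$ rounds. The proof of Proposition 1 uses no other property of a sweep, and Theorem 3 finishes the argument. ∎

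## 8 Conclusion

We asked how often each variable must be eliminated before inconsistency is detected. For complete finite-domain binary languages with singletons, and worst-case orderings, there is no growth rate between constant and linear. A constant suffices exactly when the language has no affine and no semilattice factor. By Remark 1, DPC itself decides these languages once each variable is replaced by a fixed number of copies, which are discarded layer by layer.

Two questions remain. First, the best constant for $d$ values lies between $\Omega(d)$ and $2^{2^{O(d^2)}}$, and the upper bound is far too large to serve as a practical stopping rule. Second, our sweeps work on the completed constraint graph. We do not know whether a constant number of forward and backward passes over a fixed triangulation suffices for the same languages.
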